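# The Limits of the General Formula for Uniform Common Randomness Capacity for Quantum Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezzine, Wiese, Deppe and Boche showed that the uniform common randomness (UCR) capacity of a finite i.i.d. source with one-way communication over an arbitrary channel depends on the channel only through its transmission capacity. We study how far their formula extends to finite-dimensional i.i.d. quantum sources and arbitrary sequences of finite-dimensional quantum channels, with local randomness at the sender. We prove a single-copy converse for this model. It yields the formula for all separable and all pure sources over channels of positive finite capacity. For the isotropic source of dimension $d$ and visibility $v$, the formula holds for $v\le v_d\sim(2d)^{-1/2}$, a range that includes entangled states. It fails for $0.88/\sqrt{d-1}\le v<1$, where we construct a channel with zero transmission capacity and positive UCR capacity. For $v\ge d^{-1/2}$, the supremum of the UCR capacity over channels of capacity $R$ is $R+v\ln(v^2d)+v\ln(1/v)\min\{R/\ln d,1\}$, to within $4v$ nats.

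## I. Introduction

In common randomness generation, two terminals use correlated observations and limited communication to agree on a random variable. Ahlswede and Csiszár [1] found the optimal rate for finite i.i.d. sources and memoryless channels. Their motivation was identification [2], where shared randomness increases the capacity.

Ezzine, Wiese, Deppe and Boche [3] removed all assumptions on the channel. They showed that the uniform common randomness (UCR) capacity is

$$\max\{I(U;X):\ U-X-Y,\ \ I(U;X)-I(U;Y)\le C(\boldsymbol W)\},\tag{1}$$

where $C(\boldsymbol W)$ is the Verdú–Han transmission capacity [4]. Later work treats a fixed error probability [5] and other classical sources; see [6] for a survey.

For quantum sources and a noiseless classical link, Devetak and Winter [7] obtained a regularized formula. They made it single-letter for classical-quantum sources, and for separable sources with unlimited communication. Dong and Yao [8] proved bounds for qubit isotropic sources over noiseless classical and quantum links. Wilde [10] bounded the rate with unlimited classical communication by a quantity related to the potential capacities of Winter and Yang [9].

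A neighbouring question is whether a shared state increases a *transmission* capacity. Bäuml, Winter and Yang [11] gave a sufficient entropic condition. It was recently shown in [12] that the entangled two-qubit Werner state of visibility $1/2$ increases the capacity of no memoryless channel. These results do not decide whether (1) extends, for two reasons. First, common randomness may be correlated with the source, whereas a message may not. For example, a maximally entangled source doubles the capacity of a qubit channel, and yet we will see that it obeys the formula. Second, the capacity of an arbitrary channel can be far below its Holevo information, so entropy inequalities alone do not give a converse.

We consider finite-dimensional i.i.d. quantum sources and arbitrary sequences of finite-dimensional quantum channels. Our first contribution is a converse in terms of $C(\boldsymbol W)$ and one copy of the source. Our second is a construction of channels that nearly meet this converse for isotropic sources. Together they locate, up to a constant factor, the visibility at which the formula breaks down. Beyond that point they give the best bound in terms of $C(\boldsymbol W)$, up to an additive $4v$.

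Several ideas come from earlier work. Removing one copy of a resource at a time is used for entropies in [9], [12]. We carry this out for Rényi divergences, using the change of state behind the chain rule of Dupuis, Fawzi and Renner [13]. Lemma 4 is a quantitative instance of the variance comparison of Zhu and Wang [14], applied to the classical-shadow estimator [15]. Our channels adapt approximate randomization [16] to an entropy gap of the type found in [11].

*Outline:* Section II gives the model and the results. Sections III and IV prove the converse and the direct part for general sources. Sections V and VI do the same for isotropic sources. Section VII concludes.

*Notation:* Logarithms are natural and rates are in nats. All systems are finite-dimensional, and all measurements and ensembles are finite. We write $D(\omega\|\mu)=\operatorname{tr}\omega(\ln\omega-\ln\mu)$, also for unnormalized operators. Identity maps are omitted.

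## II. System Model and Definitions

### A. System Model

The source emits independent copies of a state $\rho_{AY}$. Terminal $A$ holds $A^n$ and Terminal $B$ holds $Y^n$. By restricting to supports, we take $\rho_A$ and $\rho_Y$ to be positive definite. A channel $\boldsymbol W=\{W_n:T_n\to Z_n\}_{n\ge1}$ is any sequence of completely positive trace-preserving maps.

**Definition 1.** A protocol of block-length $n$ consists of:

1. An instrument on $A^n$ with outcome $K\in\mathcal K$ and output system $T_n$, which is sent through $W_n$.
2. A measurement $\{\Psi_k\}_{k\in\mathcal K}$ on $Z_nY^n$ with outcome $L$.

Fix a purification $\varphi_{AX}$ of $\rho_A$ with $\dim X=\dim A=d$, and put $\pi=\varphi_X$. There is a channel $\mathcal E:X\to Y$ with $\rho_{AY}=\mathcal E(\varphi_{AX})$. The system $X$ takes the place of the classical observation of Terminal $A$.

### B. Achievable Rate and Capacity

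**Definition 2** (as in [3]). A number $H$ is an achievable UCR rate if there is $c\ge0$ such that, for all $\alpha,\beta,\delta>0$ and all large $n$, some protocol satisfies

$$\mathbb P[K\ne L]\le\alpha,\quad |\mathcal K|\le e^{cn},\quad \ln|\mathcal K|-H(K)\le n\beta,\quad H(K)>n(H-\delta).$$

The supremum of these rates is $C_{UCR}(\rho,\boldsymbol W)$.

**Definition 3.** The transmission capacity $C(\boldsymbol W)$ is the supremum of the rates at which classical messages can be sent through $W_n$, without the source, with maximum error probability tending to zero [4], [17]. We also put

$$C^*(R)=\sup\{C_{UCR}(\rho,\boldsymbol W):\ C(\boldsymbol W)=R\}.$$

Thus $C^*$ is the best upper bound on the UCR capacity that uses only the transmission capacity of the channel. We need the following coding theorem.

**Theorem 1** ([18]). *Let $\{P(x),\xi_x\}$ be an ensemble with average $\xi$. Let $x_1,\dots,x_M$ be pairwise independent with law $P$. Some measurement, depending on the codebook, recovers $m$ from $\xi_{x_m}$ with expected average error at most*

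$$(M-1)^s\sum_xP(x)\operatorname{tr}\xi_x^{1-s}\xi^s\qquad(0<s<1).$$

For product ensembles and small $s$, this bound tends to zero at any given rate below the Holevo information.

### C. Main Results

For an ensemble $U=\{p_u,\tau_u\}$ of states on $X$ with average $\pi$, write

$$I(U;X)=\sum_up_uD(\tau_u\|\pi),\qquad I(U;Y)=\sum_up_uD(\mathcal E\tau_u\|\rho_Y).$$

The counterpart of (1) is $F(C(\boldsymbol W))$, where

$$F(R)=R+\max\{I(U;Y):\ I(U;X)-I(U;Y)\le R\}.\tag{2}$$

**Remark 1.** For a classical source, (2) agrees with (1) when $R\le H(X|Y)$. For larger $R$ it equals $R+I(X;Y)$. This is the value in [1] for a sender with local randomness, which an instrument always provides.

For a state $\omega_{QX}$, let $I_{\rm m}(\omega)$ be the supremum of $I(Q;V)$ over measurements on $X$ with outcome $V$ [19]. Define

$$G(\tau)=\sup_{Q,\ \omega_{QX}:\ \omega_X=\tau}\big[I(Q;Y)_{\mathcal E\omega}-I_{\rm m}(\omega)\big],\qquad f(\tau)=D(\mathcal E\tau\|\rho_Y)+G(\tau).$$

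The dimension of $Q$ is not restricted. Finally, let

$$\Phi_\lambda=\sup_U\sum_up_u\big[f(\tau_u)-\lambda D(\tau_u\|\pi)\big],\qquad \Gamma(R)=\inf_{0<\lambda<1}\frac{R+\Phi_\lambda}{1-\lambda}.$$

**Theorem 2.** *For every source and every channel of finite capacity,*

$$C_{UCR}(\rho,\boldsymbol W)\le\Gamma(C(\boldsymbol W)).$$

*If moreover $C(\boldsymbol W)>0$, then $C_{UCR}(\rho,\boldsymbol W)\ge F(C(\boldsymbol W))$. We have $\Gamma=F$ whenever $G\equiv0$, which includes all separable sources. We also have $\Gamma=F$ for all pure sources.*

The isotropic source of dimension $d\ge2$ and visibility $v\in[0,1]$ is

$$\rho=v\varphi+(1-v)\pi\otimes\pi,$$

where $\varphi$ is the standard maximally entangled state and $\pi=\mathbb 1/d$. Its channel is $\mathcal E_v\tau=v\tau+(1-v)\pi$. It is entangled exactly when $v>1/(d+1)$ [20]. Let $v_d$ be the positive root of

$$2d(d+1)v^2=(d+2)(1-v).$$

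Then $1/(d+1)<v_d<1/2$, $v_2=0.434\ldots$, and $v_d\sqrt{2d}\to1$.

**Theorem 3.** *For the isotropic source and channels of finite capacity, the following hold.*

1. *If $v\le v_d$ or $v=1$, then $C_{UCR}(\rho,\boldsymbol W)=F(C(\boldsymbol W))$ for every $\boldsymbol W$.*
2. *If $d=2$ and $v\le0.518$, then $C_{UCR}(\rho,\boldsymbol W)\le\frac32C(\boldsymbol W)$ for every $\boldsymbol W$.*
3. *Let $0.88/\sqrt{d-1}\le v<1$, or let $d=2$ and $0.54\le v<1$. For all sufficiently small $R\ge0$, we have $C^*(R)>F(R)$, and there are two channels of capacity $R$ with different UCR capacities. In particular, $C^*(0)>0=F(0)$.*

**Theorem 4.** *For the isotropic source with $d^{-1/2}\le v\le1$, and for every $R\ge0$,*

$$\Big|\,C^*(R)-R-v\ln(v^2d)-v\ln\tfrac1v\cdot\min\Big\{\frac R{\ln d},1\Big\}\Big|\le4v.$$

**Remark 2.** For an isotropic source, $I(U;X)$ and $I(U;Y)$ depend only on the spectra of the $\tau_u$. Any spectra can be realized by diagonal states and their cyclic shifts. Hence $F$ in Theorem 3 is the classical formula for the source $P_{XY}(x,y)=v\delta_{xy}/d+(1-v)/d^2$.

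## III. Converse Proof of Theorem 2

We first check that $G$ is bounded. Purify $\omega_{QX}$ by a system $E$ and measure $X$ in a basis. Then $H(Q|V)=H(E|V)\le H(E)=H(QX)$. Therefore

$$I(Q;X)\le I_{\rm m}(\omega)+H(X),\qquad\text{and so}\qquad 0\le G(\tau)\le H(\tau).\tag{3}$$

Fix $0<\lambda<1$. The number $\Phi_\lambda$ is the value at $\pi$ of the concave envelope of the bounded function $f-\lambda D(\cdot\|\pi)$. Since $\pi$ is an interior state, the envelope has a supporting functional $\tau\mapsto\operatorname{tr}\Lambda\tau$ there, with $\Lambda$ Hermitian. Putting $\mu=\exp(\ln\pi-\Lambda/\lambda)$, we get

$$f(\tau)\le\lambda D(\tau\|\mu)\ \text{ for all states }\tau,\qquad \lambda D(\pi\|\mu)=\Phi_\lambda.\tag{4}$$

For $0<s\le\frac12$, let $\gamma=s/(2-2s)$. The sandwiched and Petz divergences of order $1-s$ are

$$\widetilde D_s(\omega\|\sigma)=-\tfrac1s\ln\operatorname{tr}(\sigma^\gamma\omega\sigma^\gamma)^{1-s},\qquad \overline D_s(\omega\|\sigma)=-\tfrac1s\ln\operatorname{tr}\omega^{1-s}\sigma^s.$$

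For states, they satisfy [21]

$$0\le(1-s)\overline D_s\le\widetilde D_s\le\overline D_s\le D,\tag{5}$$

and $\widetilde D_s$ does not increase under channels [22]. The main step is the following claim.

**Claim 1.** *For every $\eta>0$ there is $s_0>0$ with the following property. For all $s\le s_0$, all $n\ge0$, every channel $W:T\to Z$, every state $\vartheta$ on $TX^n$ and every positive definite state $\sigma$ on $Z$,*

$$\widetilde D_s\big((W\otimes\mathcal E^{\otimes n})\vartheta\,\big\|\,\sigma\otimes\rho_Y^{\otimes n}\big)\le\max_\psi\widetilde D_s(W\psi\|\sigma)+\lambda D(\vartheta_{X^n}\|\mu^{\otimes n})+\eta n.$$

The proof needs two lemmas.

**Lemma 1.** *If two states satisfy $\omega\le b\sigma$, then $\widetilde D_s(\omega\|\sigma)\ge D(\omega\|\sigma)-2sb$.*

*Proof.* Let $\omega$ and $\sigma$ have eigenpairs $(x_i,e_i)$ and $(y_j,e'_j)$. Let $\ell$ take the value $\ln(x_i/y_j)$ with probability $x_i|\langle e_i,e'_j\rangle|^2$. Then

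$$\mathbb E\ell=D(\omega\|\sigma),\qquad \mathbb Ee^{-\ell}\le1,\qquad \mathbb Ee^{\ell}=\operatorname{tr}\omega^2\sigma^{-1}\le b.$$

Since $e^{-s\ell}\le1-s\ell+s^2e^{|\ell|}$, we get $\overline D_s=-\frac1s\ln\mathbb Ee^{-s\ell}\ge D-s(1+b)$. Now use (5), $D\le\ln b$ and $1+\ln b\le b$. ∎

**Lemma 2.** *For every $\eta>0$ there is $s_0>0$ with the following property. Let $s\le s_0$, let $\omega_{QX}$ be a state with $Q$ arbitrary, and let $\sigma$ be a positive definite state on $Q$. Then some measurement on $X$, with probabilities $p_j$ and conditional states $\omega_j$ on $Q$, satisfies*

$$\widetilde D_s(\mathcal E\omega\|\sigma\otimes\rho_Y)\le\sum_jp_j\widetilde D_s(\omega_j\|\sigma)+\lambda D(\omega_X\|\mu)+\eta.$$

*Proof.* We change the state as in [13]. Put $a=\sigma^\gamma\omega_Q\sigma^\gamma$, $N=\operatorname{tr}a^{1-s}$ and

$$\nu_{QX}=N^{-1}a^{-s/2}\sigma^\gamma\omega\,\sigma^\gamma a^{-s/2},$$

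with inverses taken on the support. This is a state with $\nu_Q=a^{1-s}/N$, and

$$\sigma^\gamma\omega\,\sigma^\gamma=N^{1/(1-s)}\,\nu_Q^\gamma\,\nu\,\nu_Q^\gamma.\tag{6}$$

Let $\{M_j\}$ be any measurement on $X$. Denote its probabilities and conditional states under $\nu$ by $q_j$ and $\nu_j$. By (6), $p_j=0$ exactly when $q_j=0$, and we discard such outcomes. Applying $\mathcal E$, respectively $\operatorname{tr}_X(M_j\,\cdot)$, to (6) gives

$$\widetilde D_s(\mathcal E\omega\|\sigma\otimes\rho_Y)=-\tfrac1s\ln N+\widetilde D_s(\mathcal E\nu\|\nu_Q\otimes\rho_Y),\tag{7}$$

$$\sum_jp_j\widetilde D_s(\omega_j\|\sigma)=-\tfrac1s\ln N+\tfrac{1-s}sD(p\|q)+\sum_jp_j\widetilde D_s(\nu_j\|\nu_Q).\tag{8}$$

By (5), the definition of $G$, and (4), the last term of (7) is at most

$$I(Q;Y)_{\mathcal E\nu}+D(\mathcal E\nu_X\|\rho_Y)\le I_{\rm m}(\nu)+\lambda D(\nu_X\|\mu).\tag{9}$$

We next bound the last term of (8). Let $t=\frac12\|\omega_X-\nu_X\|_1$ and $b_j=\operatorname{tr}M_j/q_j\ge1$. Then $\nu_j\le b_j\nu_Q$ and $\sum_jq_jb_j\le d$. In particular,

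$$0\le\widetilde D_s(\nu_j\|\nu_Q)\le\ln b_j,\qquad I(Q;V)_\nu\le\ln d.$$

Lemma 1, the Cauchy–Schwarz inequality and $\ln^2b_j\le b_j$ yield

$$\begin{aligned}\sum_jp_j\widetilde D_s(\nu_j\|\nu_Q)&\ge I(Q;V)_\nu-2sd-\sum_j(q_j-p_j)^+\ln b_j\\&\ge I(Q;V)_\nu-2sd-\sqrt{dt}.\end{aligned}\tag{10}$$

Now choose the measurement. With probability $1-\zeta$, use one that attains $I_{\rm m}(\nu)$ to within $\zeta$. With probability $\zeta$, use the optimal test between $\omega_X$ and $\nu_X$. Record the choice in the outcome. Then

$$I(Q;V)_\nu\ge I_{\rm m}(\nu)-\zeta(1+\ln d),\qquad D(p\|q)\ge2\zeta t^2,$$

where the second bound is Pinsker's inequality. Let $\Delta$ be the modulus of continuity of $D(\cdot\|\mu)$ on the states of $X$ in trace distance. Combining (7)–(10),

$$\begin{aligned}&\sum_jp_j\widetilde D_s(\omega_j\|\sigma)+\lambda D(\omega_X\|\mu)-\widetilde D_s(\mathcal E\omega\|\sigma\otimes\rho_Y)\\&\qquad\ge\frac{\zeta t^2}s-\sqrt{dt}-\Delta(t)-2sd-\zeta(1+\ln d).\end{aligned}$$

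Choose $\zeta\in(0,1)$ with $\zeta(1+\ln d)\le\eta/3$. Choose $t_0>0$ with $\sqrt{dt_0}+\Delta(t_0)\le\eta/3$. Finally, choose $s_0\le\frac12$ with $2s_0d\le\eta/3$ and $\zeta t_0^2/s_0\ge\sqrt d+\Delta(1)$. The right side is then at least $-\eta$, both for $t\le t_0$ and for $t>t_0$. None of these choices depends on $Q$, $\omega$ or $\sigma$. ∎

*Proof of Claim 1.* We use induction on $n$. The case $n=0$ is trivial. For the step, apply Lemma 2 with $Q=ZY^{n-1}$ and $X=X_n$. Then apply the induction hypothesis to each conditional state $\vartheta_j$ on $TX^{n-1}$. It remains to show

$$\sum_jp_jD(\vartheta_{j,X^{n-1}}\|\mu^{\otimes(n-1)})+D(\vartheta_{X_n}\|\mu)\le D(\vartheta_{X^n}\|\mu^{\otimes n}).$$

The terms containing $\ln\mu$ cancel. What is left is $H(X^{n-1}|X_n)\le H(X^{n-1}|V)$, which is data processing. ∎

We next relate the maximum in Claim 1 to the transmission capacity.

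**Lemma 3.** *Let $R>C(\boldsymbol W)$. There are $\epsilon>0$ and infinitely many $n$ such that, for every $0<s\le\frac12$, some positive definite state $\sigma$ satisfies*

$$\max_\psi\widetilde D_s(W_n\psi\|\sigma)\le nR+\tfrac1s\ln\tfrac2\epsilon.$$

*Proof.* There are $\epsilon>0$ and infinitely many $n$ for which every code with $\lceil e^{nR}\rceil$ messages has average error at least $\epsilon$. Otherwise, expurgation would make $R$ achievable. For such $n$ and every input ensemble $P$, Theorem 1 gives

$$\max_\sigma\sum_\psi P(\psi)\operatorname{tr}(W_n\psi)^{1-s}\sigma^s\ge\epsilon e^{-snR}.$$

The sum is affine in $P$, and it is continuous and concave in $\sigma$. By the minimax theorem, a single $\sigma$ satisfies $\operatorname{tr}(W_n\psi)^{1-s}\sigma^s\ge\epsilon e^{-snR}$ for all $\psi$. Averaging $\sigma$ with the maximally mixed state loses at most a factor $2$, because $x^s$ is operator monotone. Now use (5). ∎

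Let $H$ be achievable with constant $c$. Fix $R>C(\boldsymbol W)$, the corresponding $\epsilon$, and $\eta,\theta,\alpha,\delta>0$. Take a large $n$ from Lemma 3 and a protocol as in Definition 2. Put $s=\theta/n\le s_0$, and let $\sigma$ be given by Lemma 3.

Run the instrument on $\varphi^{\otimes n}$. Let $\vartheta_k$ be the state on $T_nX^n$ given $K=k$. Terminal $B$ then holds $\xi_k=(W_n\otimes\mathcal E^{\otimes n})\vartheta_k$. Put

$$\alpha_k=1-\operatorname{tr}\xi_k\Psi_k,\qquad r_k=\operatorname{tr}(\sigma\otimes\rho_Y^{\otimes n})\Psi_k+e^{-cn}.$$

Then $\sum_kr_k\le2$ and $r_k^s\ge e^{-c\theta}$. Data processing under the test $\Psi_k$ gives

$$\exp\big(-s\widetilde D_s(\xi_k\|\sigma\otimes\rho_Y^{\otimes n})\big)\le r_k^s+\sqrt{\alpha_k}\le r_k^s\big(1+e^{c\theta}\sqrt{\alpha_k}\big).$$

Take logarithms and average over $k$. The inequalities of Gibbs and Jensen give

$$\sum_kP_K(k)\widetilde D_s(\xi_k\|\sigma\otimes\rho_Y^{\otimes n})\ge H(K)-\ln2-\frac n\theta e^{c\theta}\sqrt\alpha.\tag{11}$$

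The states $\vartheta_{k,X^n}$ average to $\pi^{\otimes n}$. Hence, by (4),

$$\lambda\sum_kP_K(k)D(\vartheta_{k,X^n}\|\mu^{\otimes n})=\lambda I(K;X^n)+n\Phi_\lambda\le\lambda H(K)+n\Phi_\lambda.\tag{12}$$

Claim 1, Lemma 3, (11) and (12) imply

$$(1-\lambda)(H-\delta)\le R+\Phi_\lambda+\eta+\frac{\ln(2/\epsilon)+e^{c\theta}\sqrt\alpha}{\theta}+\frac{\ln2}n.$$

Let $n\to\infty$, then $\alpha,\delta,\eta\to0$, then $\theta\to\infty$, and finally $R\downarrow C(\boldsymbol W)$. Since $\lambda$ was arbitrary, $H\le\Gamma(C(\boldsymbol W))$. This proves the converse. The uniformity condition was not used.

## IV. Direct Proof of Theorem 2

*1) Achievability.* We use covering and binning, as in [1], [7]. Let $C(\boldsymbol W)>0$, and suppose that

$$I(U;X)<H<I(U;Y)+R,\qquad 0<R<C(\boldsymbol W).$$

For $k=1,\dots,M=\lceil e^{nH}\rceil$, draw independently a word $u^n(k)\sim p^{\otimes n}$ and a uniform label from a set of size $\lceil e^{nR}\rceil$.

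The soft covering lemma [23] states that, for $H>I(U;X)$,

$$\mathbb E\Big\|M^{-1}\sum_k\tau_{u^n(k)}-\pi^{\otimes n}\Big\|_1\to0.$$

By Theorem 1, a uniform $k$ can be recovered from its label and $\mathcal E^{\otimes n}\tau_{u^n(k)}$ with vanishing expected error. Fix codebooks for which both quantities vanish.

By Uhlmann's theorem, some measurement on $A^n$ produces a joint state of $K$ and $X^n$ at trace distance $o(1)$ from $M^{-1}\sum_k|k\rangle\langle k|\otimes\tau_{u^n(k)}$. Terminal $A$ performs it and sends the label of $K$ with a transmission code. Then $\mathbb P[K\ne L]\to0$ and $H(K)=\ln M-o(n)$, so $H$ is achievable.

Mixing an optimal ensemble in (2) with a small weight of the trivial ensemble makes the constraint strict. Hence $C_{UCR}(\rho,\boldsymbol W)\ge F(C(\boldsymbol W))$.

*2) Equality of the bounds.* The pairs $(I(U;X),I(U;Y))$ form a compact convex set, by Carathéodory's theorem. The minimax theorem, with multiplier $\lambda/(1-\lambda)$, gives

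$$F(R)=\inf_{0<\lambda<1}\frac{R+\max_U[I(U;Y)-\lambda I(U;X)]}{1-\lambda}.$$

Thus $\Gamma\ge F$, with equality if $G\equiv0$.

If $\rho$ is separable, then $\mathcal E$ is a measurement followed by a state preparation. Data processing gives $G\equiv0$.

If $\rho$ is pure, then $\mathcal E$ is an isometry and $F(R)=R+H(\pi)$. By (3), $f(\tau)\le-\operatorname{tr}\tau\ln\pi$, so $\Phi_\lambda\le H(\pi)$. Letting $\lambda\to0$ gives $\Gamma=F$. This completes the proof of Theorem 2.

## V. Converse Proofs of Theorems 3 and 4

From now on the source is isotropic.

### A. Proof of Theorem 3, Part 1

**Lemma 4.** *For $0<x<1$ and every state $\omega_{QX}$,*

$$I(Q;Y)_{\mathcal E_x\omega}\le\kappa(x)I_{\rm m}(\omega),\qquad \kappa(x)=\frac{d+1}{d+2}\cdot\frac{\max\{2dx^2,x\}}{1-x}.$$

*Proof.* For states with $\operatorname{supp}\xi\subseteq\operatorname{supp}\xi'$,

$$D(\xi\|\xi')=\int_0^\infty\sup_O\Big\{2\operatorname{Re}\operatorname{tr}O^\dagger(\xi-\xi')-\operatorname{tr}\xi O^\dagger O-t\operatorname{tr}\xi'OO^\dagger\Big\}\frac{t\,dt}{(1+t)^2}.\tag{13}$$

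To see this, let $\xi$ and $\xi'$ have eigenpairs $(a_i,e_i)$ and $(b_j,e'_j)$. Maximizing over each matrix entry of $O$ gives $\sum_{i,j}|\langle e_i,e'_j\rangle|^2(a_i-b_j)^2/(a_i+tb_j)$. Then use

$$\int_0^\infty\frac{(a-b)^2}{a+tb}\,\frac{t\,dt}{(1+t)^2}=a\ln\frac ab-a+b.$$

By Carathéodory's theorem, there are finitely many unit vectors $\phi_j$ with weights $w_j$ whose projectors have the first three moments of a Haar-random rank-one projector. Let $\mathcal M$ be the measurement with elements $M_j=dw_j|\phi_j\rangle\langle\phi_j|$.

Write an operator on $QY$ as $O=O_0\otimes\mathbb 1+B$ with $\operatorname{tr}_YB=0$, and identify $Y$ with $X$. Put $B_j=\langle\phi_j|B|\phi_j\rangle$ and $S=\operatorname{tr}_Y(B^\dagger B)\otimes\mathbb 1$. We claim

$$\sum_jB_j\otimes M_j=\frac B{d+1},\qquad \sum_jB_j^\dagger B_j\otimes M_j\le\frac{2S+B^\dagger B}{(d+1)(d+2)}.\tag{14}$$

The equality is the second Haar moment. For the inequality, write $B=\sum B_{ik}\otimes|i\rangle\langle k|$. Test it on a vector $\sum_mh_m\otimes|m\rangle$, and put $u_{imk}=B_{ik}h_m$. The left side becomes

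$$d\,\mathbb E_\phi\Big\|\sum_{i,m,k}\overline{\phi(i)}\,\overline{\phi(m)}\,\phi(k)\,u_{imk}\Big\|^2.$$

The third Haar moment is a sum over six pairings, each with weight $1/(d(d+1)(d+2))$. Three of them vanish because $\sum_iu_{imi}=0$. The other three are

$$\sum\|u_{imk}\|^2=\langle S\rangle,\qquad \sum\langle u_{mik},u_{imk}\rangle\le\langle S\rangle,\qquad \sum_i\Big\|\sum_ku_{ikk}\Big\|^2=\langle B^\dagger B\rangle.$$

This proves (14). On the other hand, direct expansion gives

$$\mathcal E_x^\dagger(O^\dagger O)=(O_0+xB)^\dagger(O_0+xB)+x(1-x)B^\dagger B+\tfrac{1-x}dS.\tag{15}$$

Let $\kappa=\kappa(x)$ and $\widehat O=\kappa^{-1}(d+1)x\sum_jB_j\otimes|j\rangle\langle j|$. By (14), (15) and the definition of $\kappa$,

$$\mathcal M^\dagger(\widehat O^\dagger\widehat O)\le\kappa^{-1}\mathcal E_x^\dagger(O^\dagger O).$$

The same holds with $O$ and $\widehat O$ replaced by their adjoints. The state $\omega'=\omega_Q\otimes\omega_X$ has the same marginal on $Q$ as $\omega$, so (14) also gives

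$$\operatorname{tr}\widehat O^\dagger\mathcal M(\omega-\omega')=\kappa^{-1}\operatorname{tr}O^\dagger\mathcal E_x(\omega-\omega').$$

Inserting $\widehat O$ in (13) yields $D(\mathcal M\omega\|\mathcal M\omega')\ge\kappa^{-1}D(\mathcal E_x\omega\|\mathcal E_x\omega')$. The left side is at most $I_{\rm m}(\omega)$. ∎

For $0<v\le v_d$ we have $\kappa(v)\le1$, so $G\equiv0$. The source is separable for $v=0$ and pure for $v=1$. Theorem 2 therefore proves Part 1, except for achievability when $C(\boldsymbol W)=0$.

For $v<1$, convexity gives $I(U;Y)\le vI(U;X)$, and hence

$$F(R)\le R/(1-v).\tag{16}$$

In particular $F(0)=0$. For $v=1$, the rate $F(0)=\ln d$ is achieved when both terminals measure in the standard basis.

### B. Proof of Theorem 3, Part 2

For $\xi>0$ and Hermitian $B$, let $g_\xi(B)=\int_0^\infty\operatorname{tr}[B(\xi+t)^{-1}B(\xi+t)^{-1}]\,dt$. We use three known facts [24], [25]:

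- $g_\xi(B)$ is convex in $\xi$.
- If $\xi\ge b\xi'$ with $b>0$, then $g_\xi\le g_{\xi'}/b$.
- $D(\xi+B\|\xi)=\operatorname{tr}B+\int_0^1(1-u)g_{\xi+uB}(B)\,du$ whenever $\xi+B\ge0$.

Let $d=2$ and restrict $Q$ to the support of $\omega_Q$. Write $\omega=\frac12(\omega_Q\otimes\mathbb 1+\sum_{i=1}^3B_i\otimes\sigma_i)$, with Pauli matrices $\sigma_i$. Put

$$g_0=\sum_ig_{\omega_Q}(B_i)=g_{\omega_Q\otimes\pi}(\omega-\omega_Q\otimes\pi).$$

Since $\mathcal E_{uv}\omega\ge(1-uv)\,\omega_Q\otimes\pi$,

$$D(\mathcal E_v\omega\|\omega_Q\otimes\pi)\le g_0\int_0^1\frac{(1-u)v^2}{1-uv}\,du=g_0\big[v+(1-v)\ln(1-v)\big].$$

The bracket increases with $v$ and equals $0.1662\ldots<1/6$ at $v=0.518$.

Now measure a uniformly random Pauli matrix on $X$, and let $V$ be the resulting six-valued outcome. By convexity of $g$,

$$I(Q;V)+D(P_V\|\mathrm{unif})=\frac16\sum_{i,\pm}D(\omega_Q\pm B_i\|\omega_Q)\ge\frac{g_0}6.$$

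For $v\le0.518$, these two bounds give $f(\tau)\le D(P_V\|\mathrm{unif})$, where $\tau=\omega_X$.

Let $r$ be the Bloch vector of $\tau$, and let $h(x)=\sum_{k\ge1}x^{2k}/(2k(2k-1))$. Then

$$D(P_V\|\mathrm{unif})=\tfrac13\sum_ih(r_i)\le\tfrac13h(|r|)=\tfrac13D(\tau\|\pi).$$

Thus $\Phi_{1/3}\le0$, and Part 2 follows from Theorem 2.

### C. The Upper Bound in Theorem 4

**Lemma 5.** *Let $d^{-1/2}\le v\le1$ and $a=\ln(1/v)/\ln d$. For every state $\tau$,*

$$f(\tau)\le v\ln d\qquad\text{and}\qquad f(\tau)\le v\big[\ln(v^2d)+3+aD(\tau\|\pi)\big].$$

*Proof.* Let $\omega_X=\tau$ and $\xi=\omega_Q\otimes\pi$. Define

$$J(x)=D(x\omega+(1-x)\xi\,\|\,\xi)=I(Q;Y)_{\mathcal E_x\omega}+D(\mathcal E_x\tau\|\pi).$$

We must bound $J(v)-I_{\rm m}(\omega)$. By convexity and (3), $J(v)\le vJ(1)\le v(I_{\rm m}(\omega)+\ln d)$. This proves the first inequality, which implies the second when $v\ge\frac12$.

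Let $v<\frac12$. Differentiation and operator monotonicity of the logarithm give

$$xJ'(x)-J(x)=D(\xi\,\|\,x\omega+(1-x)\xi)\le-\ln(1-x).$$

Put $w=1/(4vd)$, so that $w\le v/4\le1/8$. Divide by $x^2$ and integrate from $w$ to $v$. Since $\int_0^1(-\ln(1-x)-x)x^{-2}dx=1$, we obtain

$$J(v)\le\tfrac vwJ(w)+v\ln(4v^2d)+v.$$

We have $\frac vw\kappa(w)\le\frac{1/2}{1-w}\le1$. Lemma 4 therefore gives

$$J(v)-I_{\rm m}(\omega)\le\tfrac vwD(\mathcal E_w\tau\|\pi)+v\ln(4v^2d)+v.\tag{17}$$

Let $\tau_i$ be the eigenvalues of $\tau$. Jensen's inequality gives $\sum_i\ln(1-w+wd\tau_i)\le0$. Hence

$$\tfrac1wD(\mathcal E_w\tau\|\pi)\le\sum_i\tau_i\ln\Big(1+\frac{\tau_i}{4v}\Big)\le\ln\tfrac54+\sum_i\tau_i\Big(\ln\frac{\tau_i}v\Big)^+.$$

Since $\tau_i\le1$ and $a\le\frac12$, we have $\ln(\tau_i/v)\le a\ln(d\tau_i)$. Moreover, $\sum_i\tau_i(\ln d\tau_i)^+\le D(\tau\|\pi)+1/e$. Insert these bounds in (17) and use $\ln5+1+1/(2e)<3$. ∎

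Let $C(\boldsymbol W)=R$ and $H=C_{UCR}(\rho,\boldsymbol W)$. Theorem 2 with $\lambda\to0$ gives $H\le R+v\ln d$, which settles $v=1$.

For $v<1$, use the second inequality of Lemma 5 twice: once with $\lambda=va$, and once with $\lambda\to0$ and $D(\tau\|\pi)\le\ln d$. This gives

$$H\le R+v\ln(v^2d)+3v+va\min\{H,\ln d\}.$$

Finally, $\min\{H,\ln d\}\le\min\{R,\ln d\}+v\ln d$, and $v^2a\ln d=v^2\ln(1/v)\le v$. This proves the upper bound in Theorem 4.

## VI. Direct Proofs of Theorems 3 and 4

### A. Construction of the Channels

Let $\mathcal N$ be an entanglement-breaking channel on $A$. Assume that $\sigma=\mathcal N\pi$ is positive definite and commutes with every output of $\mathcal N$. Put

$$\chi(\mathcal N)=\max_\psi D(\mathcal N\psi\|\sigma),\qquad I(\mathcal N)=D(\mathcal N\rho_{AY}\|\sigma\otimes\pi),\qquad I_0=D(\mathcal E_v|0\rangle\langle0|\,\|\,\pi).$$

**Lemma 6.** *Let $v>0$, $R\ge0$ and $0\le r\le\min\{R/\ln d,1\}$. Then*

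$$C^*(R)\ge R+rI_0+(1-r)\big(I(\mathcal N)-\chi(\mathcal N)\big).$$

*Channels with input and output dimensions $e^{O(n)}$ suffice.*

*Proof.* Write $\chi=\chi(\mathcal N)$. Suppose first that $I(\mathcal N)>\chi$, and take $g,\zeta>0$ with $g+\chi+\zeta<I(\mathcal N)$. Put $b_1=\lceil ng/\ln2\rceil$, $b_2=\lceil n(\chi+\zeta)/\ln2\rceil$ and $N=2^{b_2}$.

Let $U_y$, $y\in\mathbb Z_d^{2n}$, be the Weyl operators on $A^n$. Let $y(\cdot):\{0,1\}^{b_1+b_2}\to\mathbb Z_d^{2n}$ be an affine map with a uniform Toeplitz matrix and an independent uniform offset. It is described by $O(n)$ symbols.

The values of $y(\cdot)$ are uniform and pairwise independent. Indeed, the first nonzero entry of the difference of two arguments is $\pm1$. Each successive coordinate of the difference of their images therefore contains a new matrix entry with a unit coefficient.

The channel $W'_n$ has two inputs, a classical string $m\in\{0,1\}^{b_1}$ and the system $A^n$. It acts as follows.

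1. It draws the map $y(\cdot)$ and a uniform $j\in\{0,1\}^{b_2}$.
2. It applies $U_{y(m,j)}$ and then $\mathcal N^{\otimes n}$ to $A^n$.
3. It outputs the result and the description of $y(\cdot)$.

*With the source, $m$ can be decoded.* Terminal $A$ inputs its share of $\rho^{\otimes n}$. Terminal $B$ then holds the state $\mathcal N^{\otimes n}(U_y\rho^{\otimes n}U_y^\dagger)$ with $y=y(m,j)$, and knows the codebook. These states form a product ensemble with average $(\sigma\otimes\pi)^{\otimes n}$.

On an isotropic state, a unitary on $A$ acts as its transpose on $Y$. The Holevo information of the ensemble is therefore $I(\mathcal N)$ per letter. By Theorem 1, Terminal $B$ recovers $(m,j)$ with vanishing average error.

*Without the source, the output is asymptotically constant.* Fix $m$ and an input state $\psi$ on $A^n$. Put

$$\omega_j=\mathcal N^{\otimes n}\big(U_{y(m,j)}\psi U_{y(m,j)}^\dagger\big),\qquad \bar\omega=\frac1N\sum_j\omega_j,\qquad \sigma_n=\sigma^{\otimes n}.$$

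The $\omega_j$ are pairwise independent, have mean $\sigma_n$, and commute with $\sigma_n$. The relative entropy of the channel output with respect to the fixed state $\mathrm{unif}\otimes\sigma_n$ is $\mathbb E\,D(\bar\omega\|\sigma_n)$. For $0<s\le1$,

$$\begin{aligned}\mathbb E\,D(\bar\omega\|\sigma_n)&\le\frac1N\sum_j\mathbb E\operatorname{tr}\omega_j\big[\ln(\bar\omega+\sigma_n/N)-\ln\sigma_n\big]\\&\overset{(a)}\le\frac1N\sum_j\mathbb E\operatorname{tr}\omega_j\big[\ln(\sigma_n+\omega_j/N)-\ln\sigma_n\big]\\&\overset{(b)}\le\frac1{sN^s}\max_{\psi'}\operatorname{tr}(\mathcal N^{\otimes n}\psi')^{1+s}\sigma_n^{-s}\\&\overset{(c)}=\frac1{sN^s}\Big(\max_{\psi'}\operatorname{tr}(\mathcal N\psi')^{1+s}\sigma^{-s}\Big)^n.\end{aligned}$$

Here $(a)$ is operator concavity of the logarithm, applied conditionally on $y(m,j)$. Step $(b)$ uses commutativity and $\ln(1+x)\le x^s/s$. Step $(c)$ uses that the maximal output $(1+s)$-norm is multiplicative for entanglement-breaking completely positive maps [26], [27]. We apply this to $\mathcal N$ followed by conjugation with $\sigma^{-s/(2+2s)}$.

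The last maximum is $e^{s\chi+O(s^2)}$, and $N\ge e^{n(\chi+\zeta)}$. For small fixed $s$, the bound tends to zero uniformly in $m$ and $\psi$. By convexity, the same holds for every input of $W'_n$.

*Adding a noiseless link.* Let $W_n$ consist of $W'_{\lfloor(1-r)n\rfloor}$ in parallel with a noiseless classical link with $\lceil e^{nR}\rceil$ symbols. If $r=1$ or $I(\mathcal N)\le\chi$, use only the link and put $g=0$. Every output of $W_n$ has relative entropy at most $nR+O(1)$ with respect to one fixed state. The Holevo bound and Fano's inequality give $C(\boldsymbol W)\le R$, and the link gives equality.

The terminals use $\lfloor(1-r)n\rfloor$ source copies to send a uniform $m$. They measure $\lfloor rn\rfloor$ further copies in the standard basis. By Slepian–Wolf coding, Terminal $B$ learns the outcomes of Terminal $A$ at a link rate arbitrarily close to $r(\ln d-I_0)$. This is less than $R$ if $r>0$. The rest of the link carries fresh uniform bits.

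Let $K$ consist of $m$, the outcomes and the fresh bits. It is exactly uniform, and its rate approaches $R+rI_0+(1-r)g$. If $I(\mathcal N)>\chi$, let $g\uparrow I(\mathcal N)-\chi$. ∎

### B. Proof of Theorem 3, Part 3

Take

$$\mathcal N\psi=\frac{\mathbb 1+\psi^T}{d+1}.$$

This channel is entanglement-breaking, since it performs the measurement $\mathcal M$ of Lemma 4 and prepares $|\phi_j\rangle\langle\phi_j|^T$. Here $\sigma=\pi$, and

$$\chi(\mathcal N)=\frac{2\ln2}{d+1}-\ln\Big(1+\frac1d\Big)\le\frac{2\ln2-1}{d+1}.$$

The state $\mathcal N\varphi$ is the normalized projector onto the symmetric subspace. Let $b=(d-1)/(2d)$. Then $\mathcal N\rho$ is flat on the symmetric and antisymmetric subspaces, and gives weight $(1-v)b$ to the latter. Writing $D_{\rm bin}$ for the binary divergence,

$$I(\mathcal N)=D_{\rm bin}\big((1-v)b\,\|\,b\big)\ge\frac{v^2b^2}{2b(1-b)}=\frac{v^2(d-1)}{2(d+1)}.$$

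The inequality holds because $D_{\rm bin}(\cdot\|b)$ has second derivative at least $1/(b(1-b))$ on $(0,b]$.

Since $0.88^2>4\ln2-2$, we get $I(\mathcal N)>\chi(\mathcal N)$ for $v\ge0.88/\sqrt{d-1}$. For $d=2$ and $v\ge0.54$, direct evaluation gives

$$I(\mathcal N)\ge D_{\rm bin}(0.115\|0.25)>0.0571>0.0567>\chi(\mathcal N).$$

In both cases, Lemma 6 with $r=0$ and (16) give $C^*(R)>R/(1-v)\ge F(R)$ for all small $R\ge0$.

It remains to find a channel of capacity $R$ whose UCR capacity is at most $R/(1-v)$. The noiseless classical link is one. Let a random set $S$ contain each index independently with probability $v$. Strong subadditivity gives $H(X_S|K)\ge\sum_{i\in S}H(X_i|X^{i-1}K)$. Together with convexity, this yields

$$I(K;Y^n)\le\mathbb E_S\,I(K;X_S)\le vI(K;X^n)\le vH(K).$$

Fano's inequality then gives $(1-v)H(K)\le nR+\alpha cn+O(1)$. This completes the proof of Theorem 3.

**Remark 3.** If $v^2(1-v)(d-1)>4\ln2-2$, the formula already fails for the memoryless channel $\mathcal N^{\otimes n}$. Its capacity is at most $\chi(\mathcal N)$ [28]. Encoding with Weyl operators achieves the UCR rate $I(\mathcal N)>\chi(\mathcal N)/(1-v)$, which exceeds the bound (16).

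### C. The Lower Bound in Theorem 4

For a projector $P$ of rank $m$, the operator $d\,\mathcal E_v(P/m)$ is at least $vd/m$ on the range of $P$, and at least $1-v$ everywhere. Hence

$$D(\mathcal E_v(P/m)\|\pi)\ge v\ln\frac{vd}m+(1-v)\ln(1-v)\ge v\ln\frac{vd}m-v.\tag{18}$$

In particular, $I_0\ge v\ln(vd)-v$.

Let $m=\lceil1/v\rceil\le\min\{2/v,d\}$. Choose finitely many rank-$m$ projectors $P_z$, with weights $w_z>0$, that have the first two moments of a Haar-random rank-$m$ projector. Let $\mathcal N$ be the measurement with elements $(d/m)w_zP_z$. Its outputs are diagonal, and $\sigma=\operatorname{diag}(w_z)$.

For a pure input $\psi$, Jensen's inequality gives

$$D(\mathcal N\psi\|\sigma)\le\ln\sum_zw_z\frac{d^2}{m^2}\langle\psi|P_z|\psi\rangle^2=\ln\frac{d(m+1)}{m(d+1)}\le\frac1m\le v.$$

By convexity, $\chi(\mathcal N)\le v$. When $\mathcal N$ is applied to the source and gives $z$, the system $Y$ is in the state $\mathcal E_v(P_z^T/m)$. By (18),

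$$I(\mathcal N)-\chi(\mathcal N)\ge v\ln\frac{v^2d}2-2v\ge v\ln(v^2d)-3v.$$

Lemma 6 with $r=\min\{R/\ln d,1\}$ now gives

$$C^*(R)\ge R+v\ln(v^2d)+rv\ln\tfrac1v-3v.$$

This completes the proof of Theorem 4.

## VII. Conclusion

With local randomness at the sender, the formula of [3] extends to separable and pure sources over arbitrary quantum channels of positive finite capacity. For mixed isotropic sources, it holds up to a visibility of order $d^{-1/2}$ and no further. For $v\ge d^{-1/2}$, Theorem 4 gives the best upper bound in terms of the transmission capacity, to within $4v$ nats.

Two questions remain open. We have not located the exact threshold: as $d\to\infty$, our bounds on $v\sqrt d$ are $1/\sqrt2$ and $0.88$. We also do not know whether $C^*=\Gamma$ for every source.
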